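# Nearly Tight Sample Complexity for Adaptive Learning of Probability-Raising Causes in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-raising (PR) causes are states of a Markov decision process (MDP) whose visit makes a terminal outcome more likely. Oura et al. (2026) learn them from sampled transitions, state a sample bound in terms of the mixing time of optimal policies, and leave adaptive sampling open. We determine the worst-case sample complexity up to logarithmic factors, assuming that supports are known and any state–action pair can be sampled. Consider $n$ states, $m\ge2$ actions, and nonzero transition probabilities at least $p\le1/4$. Classifying all states whose causal gap has magnitude at least $\Delta\le1/100$ then takes $\tilde\Theta(n^3m/(p\Delta^2))$ samples. Uniform sampling attains this rate. The lower bound holds for every adaptive learner, even when the cause is a unique state with mixing time at most two. Hence the mixing-time bound does not hold as stated. For Markov chains the rate is $\tilde\Theta(n^2/(p\Delta^2))$. The proof builds one MDP in which each candidate cause selects its own subgraph, and uses these subgraphs to hide parity constraints along expander walks.

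## 1 Introduction

Probabilistic model checking computes how likely a Markov decision process (MDP) is to reach an undesired outcome. Probability-raising (PR) causality adds an explanation, by naming states whose visit increases that probability however the nondeterminism is resolved (Baier et al., 2022).

Oura et al. (2026) study PR causes when the transition probabilities are unknown. For each candidate state $c$, they redirect $c$ to the initial state and estimate a gap $\Delta_c$ between two reachability values. Their Theorem 1 asserts that the sign of $\Delta_c$ is certified with probability at least $1-\delta$ once every state–action pair has

$$
K\,\frac{d^2T_c^2}{\Delta_c^2}\,\ln\frac{2|\mathrm{Tr}|}{\delta} \tag{1}
$$

samples. Here $K$ is a constant, $d$ bounds the number of successors, $\mathrm{Tr}$ is the set of probabilistic transitions, and $T_c$ is a mixing time of optimal policies. Their experiments sample uniformly, and they list adaptive sampling as future work.

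We ask how far this can be improved. The time $T_c$ can be exponential in the number $n$ of states. Yet a classical perturbation bound shows that $\tilde O(n^3m/(p\Delta^2))$ samples in total resolve all gaps of magnitude at least $\Delta$, where $m$ is the number of actions and $p$ is the least nonzero transition probability.

The usual lower-bound arguments stop short of this rate (see Section 5.2). Hiding a change in one state–action pair gives only $nm/(p\Delta^2)$. Spreading the change over $n$ states makes each piece $n^2$ times more expensive to detect. However, an adaptive learner can then measure a few pieces accurately and ignore the rest, so this gives only $n^2m/(p\Delta^2)$. Adaptive sampling might therefore seem able to save a factor of $n$.

We show that, in the worst case, it saves at most logarithmic factors. All sample bounds below assume known supports, direct sampling of state–action pairs, $p\le1/4$ and $\Delta\le1/100$.

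- First, we construct an MDP in which restarting at a candidate confines the maximizing policy to a subgraph chosen for that candidate (Proposition 1).
- Second, for $m\ge2$ and large $n$, we prove that every learner needs $\Omega(n^3m/(p\Delta^2\ln^2n))$ samples (Theorem 1). The cause in our instances has $T_c\le2$, which refutes (1) (Corollary 1).
- Third, we match the lower bound up to logarithmic factors by uniform sampling (Theorem 2), and show that Markov chains are easier by a factor of about $n$ (Proposition 3).
- Finally, under the Strong Exponential Time Hypothesis (SETH), the same construction excludes classifying all states of a known sparse MDP in time $O(n^{2-\epsilon})$ (Proposition 4).

## 2 Preliminaries

### 2.1 Markov Decision Processes and Probability-Raising Causality

We follow the conventions of Oura et al. (2026). An MDP is a tuple $\mathcal M=(S,A,s_I,P)$ with a set $E$ of terminal states. Policies may use randomization and memory. The event $\Diamond E$ is that $E$ is reached, and $\neg C\,\mathrm U\,c$ is that $c$ is the first state of $C$ to be visited. We write $[k]=\{1,\dots,k\}$.

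**Definition 1.** A nonempty set $C\subseteq S\setminus E$ is a *strict probability-raising (SPR) cause* if every $c\in C$ satisfies:

- **(C1)** $\Pr^\pi(\Diamond E\mid\neg C\,\mathrm U\,c)>\Pr^\pi(\Diamond E)$ for every policy $\pi$ with $\Pr^\pi(\neg C\,\mathrm U\,c)\in(0,1)$;
- **(C2)** at least one such policy exists.

A state $c\notin E$ is a *candidate* if $\{c\}$ satisfies (C2), which depends only on the supports. It is *causal* if $\{c\}$ is an SPR cause.

The restart modification $\mathcal M^{[c]}$ sends every action at $c$ to $s_I$. Put

$$
L(c)=\Pr\nolimits^{\min}_{\mathcal M,c}(\Diamond E),\qquad
U(c)=\Pr\nolimits^{\max}_{\mathcal M^{[c]},s_I}(\Diamond E),\qquad
\Delta_c=L(c)-U(c).
$$

We use two facts from Oura et al. (2026, Proposition 1 and Lemma 3). A candidate is causal if $\Delta_c>0$ and non-causal if $\Delta_c<0$. Moreover, every convex combination of the path measures of two policies is the path measure of a policy. We also use that extremal reachability probabilities are attained, from all states at once, by memoryless deterministic policies (Baier and Katoen, 2008).

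The $\epsilon$-value mixing time of a policy is the least $t$ for which $E$ is first reached after step $t$ with probability at most $\epsilon$. In (1), $T_c$ is the larger of these times for a policy attaining $L(c)$ and one attaining $U(c)$, with $\epsilon$ proportional to $|\Delta_c|$.

### 2.2 Problem Setting

A *learner* knows $S$, $A$, $s_I$ and the supports of $P$. It repeatedly chooses a pair $(s,a)$ and receives an independent sample of $P(s,a,\cdot)$. Its choices and its stopping time may depend on all earlier samples. Its computation is unrestricted.

**Problem 1 ($\Delta$-classification).** With probability at least $1-\delta$, output a set that contains every candidate with $\Delta_c\ge\Delta$ and no candidate with $\Delta_c\le-\Delta$.

Intuitively, this is the causal/non-causal/undecided classification of Oura et al., with any answer allowed on near ties. Let $N^*$ be the least worst-case expected number of samples that solves Problem 1 on MDPs with at most $n$ states, at most $m$ actions, and nonzero probabilities at least $p$. Throughout,

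$$
0<p\le\tfrac14,\qquad 0<\Delta\le\tfrac1{100},\qquad 0<\delta\le\tfrac14 .
$$

## 3 Sample Complexity of Cause Learning

We state the bounds first and then build the hard instances in two steps. Deferred proofs are in Appendix A.

### 3.1 Lower and Upper Bounds

**Theorem 1 (Adaptive Lower Bound).** There are absolute constants $c_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $m\ge2$, $p$ and $\Delta$. There is a finite family of MDPs with common supports, at most $n$ states, $m$ actions, at most two successors per action, and nonzero probabilities at least $p$, with these properties.

1. Each member has exactly one SPR cause, a singleton $\{c^*\}$. Moreover, $\Delta_{c^*}=\Delta$, and $\Delta_c\le-\Delta$ for every other candidate.
2. $T_{c^*}\le2$ for every tolerance and every choice of optimal policies.
3. Any learner that finds $c^*$ with probability at least $1/2$ on every member uses, on some member, an expected number of samples at least
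$$
c_0\,\frac{n^3m}{p\Delta^2\ln^2n}.
$$

Since the cause is unique, the bound applies both to Problem 1 and to the maximum-coverage problem of Oura et al.

**Corollary 1.** The guarantee (1) fails for every constant $K$, already with $m=2$, $p=1/4$ and $\Delta=1/100$.

*Proof.* Take $\delta=1/4$. The confidence intervals of Oura et al. for all $L(c)$ and $U(c)$ are simultaneously valid with probability at least $3/4$ (their Lemmas 4 and 10). If (1) held, $O(\ln n)$ samples per pair would separate the two intervals of $c^*$ with probability at least $3/4$. On both events, $c^*$ is the only candidate certified as causal. This would find $c^*$ with probability at least $1/2$ from $O(n\ln n)$ samples, contradicting Theorem 1. ∎

The proof of (1) compares $T_c$ upper Bellman iterations with the $T_c$-step value of one optimal policy. Slow suboptimal policies can keep the former large. Our construction exploits such policies.

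**Theorem 2 (Uniform Sampling).** Suppose every action has at most $d$ successors. Draw

$$
N=\left\lceil\frac{27n\,\bigl(n\ln(8md)+2\ln(1/\delta)\bigr)}{p\Delta^2}\right\rceil
$$

samples of every pair, and let $\hat\Delta_c$ be the gaps of the empirical MDP. With probability at least $1-\delta$, we have $|\hat\Delta_c-\Delta_c|\le\Delta/2$ for all $c\notin E$.

Thus the candidates with $\hat\Delta_c>0$, which linear programming finds in polynomial time, solve Problem 1. Together with Proposition 3 below, for $m\ge2$ and $n\ge n_0$ we obtain

$$
\Omega\!\left(\frac{n^2m}{p\Delta^2}\Bigl(\frac n{\ln^2n}+\ln\frac1\delta\Bigr)\right)
\le N^*\le
O\!\left(\frac{n^2m}{p\Delta^2}\Bigl(n\ln(nm)+\ln\frac1\delta\Bigr)\right).
$$

### 3.2 Selecting Subgraphs by Restarts

The first step turns many path problems on one weighted graph into the causality questions of one MDP.

**Definition 2 (Selector Network).** A *selector network* consists of:

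- a finite directed multigraph with distinct source and target, in which the target is the only vertex without outgoing edges;
- a weight $w_f\in(0,1/2]$ for each edge $f$;
- a finite set $B$ of *selectors* and, for each edge $f$, a set $B_f\subseteq B$ of selectors that *forbid* it;
- a list of *reference weights* in $(0,1/2]$, with product $R$.

Every selector must forbid some edge reachable from the source. Let $W_b$ be the largest product of weights on a source–target path with no edge forbidden by $b$. Put $W_b=0$ if there is no such path.

**Definition 3 (MDP of a Selector Network).** Let $\lambda=\lceil\log_2|B|\rceil+2$. Append to the target a path of $\lambda$ edges of weight $1/2$, ending in a vertex $t_1$. Add a separate *reference path* that carries the reference weights and then $\lambda$ weights $1/2$, ending in $t_0$. No selector forbids these new edges.

The MDP has an initial state $s_I$, a goal $g$ with $E=\{g\}$, a sink $\bot$ with a self-loop, and one state per selector. The action $\mathsf{Stop}(x)$ moves to $g$ with probability $x$ and to $\bot$ otherwise. The remaining states form two disjoint copies of the following *machine*.

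- The *entry* $u$ has the actions $\mathsf{Stop}(\frac12-\Delta)$ and $\mathsf{Enter}$. The latter moves to the hub with probability $2/3$ and to $\bot$ otherwise.
- The *hub* $z$ has the actions $\mathsf{Stop}(\frac12)$ and $\mathsf{Try}$. The latter moves to the source or to the start of the reference path, each with probability $1/2$.
- Every vertex is a state, and every edge $f$ is an action at its tail. It moves to its head with probability $w_f$ and otherwise *fails*.
- A failure leads to $z$ if $B_f=\emptyset$. Otherwise it leads to the root of a balanced binary tree of fair coin flips whose leaves are the selectors in $B_f$. Each leaf has probability at least $1/(2|B|)$. Edges with the same set $B_f$ share one tree.
- The state $t_0$ has the action $\mathsf{Stop}(\frac12+\Delta)$. The state $t_1$ has this action and also $\mathsf{Stop}(1)$.

Finally, $s_I$ has two deterministic actions, one to each entry. Every selector has two deterministic actions, one to each hub.

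Intuitively, the hub repeats a race between the network and the reference path. A policy that uses an edge forbidden by $b$ is more likely to land on $b$ than to win the race. In $\mathcal M^{[b]}$ this is costly, because the restart forces another passage through $\mathsf{Enter}$. Landing on any other selector costs nothing. The second machine ensures that no machine state is itself a cause.

**Proposition 1 (Selection).** Every selector is a candidate. Call $b$ *strong* if $W_b\ge e^{40\Delta}R$ and *weak* if $W_b\le e^{-40\Delta}R$.

1. If $b$ is strong, then $\Delta_b\le-\Delta$.
2. If $b$ is weak, then $\Delta_b=\Delta$ and $T_b\le2$.
3. Suppose $|B|\ge2$, one selector $b^*$ is weak, and all others are strong. Then $\{b^*\}$ is the only SPR cause, and every other candidate has gap at most $-\Delta$.

### 3.3 Hiding the Cause in Parities

The second step makes each selector group the same hidden bits in a different way.

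Let $\ell$ be a large perfect square, and let $J$ be the $\ell\times\ell$ matrix with all entries $1/\ell$. There are permutations $\sigma_1,\dots,\sigma_8$ of $[\ell]$ whose average permutation matrix $G$ is symmetric and satisfies $\|G-J\|\le5\sqrt2/8<0.9$ in operator norm. This is the Margulis–Gabber–Galil expander (Hoory et al., 2006, Theorem 8.2).

Put $q=\lceil160\ln(10\ell)\rceil$, and call the elements of $V=[q]\times[\ell]$ *cells*. For a word $b\in[8]^q$ and $i\in[\ell]$, let $i_0=i$ and $i_j=\sigma_{b_j}(i_{j-1})$. The set

$$
\beta(b,i)=\{(j,i_j):j\in[q]\}
$$

is a *block* of $b$. The $\ell$ blocks of a word partition $V$. For $H\subseteq V$, define

$$
Z_b(H)=\sum_{i\in[\ell]}2^{-|\beta(b,i)\setminus H|}.
$$

**Lemma 1.** For large $\ell$, there is a set $B$ of $3200\ell$ words such that:

1. no two words have a common block;
2. for every $H\subseteq V$ with $|H|\le q\ell/4$, at most a tenth of the words have $Z_b(H)>1/10$.

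Intuitively, whichever quarter of the cells a learner measures, most words retain many unmeasured cells in *every* block.

We use these words as selectors. A *$j$-switch* is a binary tree of depth three with all weights $1/2$. Its eight last edges are numbered by $a\in[8]$, and edge $a$ is forbidden by the words with $b_j\ne a$. No other edge below is forbidden.

**Definition 4 (Parity Network).** Let $\theta=320\Delta/\ell$, so that $e^{2\theta}\le2$ for large $\ell$. The hidden data are $\xi=(x_v,a_v)_{v\in V}$, with signs $x_v\in\{-1,+1\}$ and indices $a_v\in[m]$. For $0\le j\le q$, $i\in[\ell]$ and $r\in\{0,1\}$, there are forward vertices $(j,i,r)$ and backward vertices $\langle j,i\rangle$.

1. For $j\in[q]$, a $j$-switch leaves $(j-1,i,r)$. Its edge $a$ leads to the entrance of gate $(j,\sigma_a(i),r)$.
2. Gate $(j,i,r)$ belongs to the cell $v=(j,i)$. Edges of weight $1/2$ lead from its entrance to a *keep* vertex and a *flip* vertex.
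   - The keep vertex has one edge, of weight $pe^\theta$, to $(j,i,r)$.
   - The flip vertex has $m$ parallel edges to $(j,i,1-r)$. They have weight $p$, except that edge $a_v$ has weight $pe^{2\theta}$ if $x_v=+1$.
3. The vertex $(q,i,0)$ is identified with $\langle q,i\rangle$. The vertex $(q,i,1)$ has only a self-loop of weight $1/2$.
4. For $j\in[q]$, a $j$-switch leaves $\langle j,i\rangle$. Its edge $a$ leads to $\langle j-1,\sigma_a^{-1}(i)\rangle$.
5. For $i<\ell$, the vertex $\langle0,i\rangle$ is identified with $(0,i+1,0)$. The source is $(0,1,0)$ and the target is $\langle0,\ell\rangle$.

The reference list has $7q\ell$ weights $1/2$ and $q\ell$ weights $p\exp\bigl(\theta(\frac32-\frac3{4q})\bigr)$.

A path allowed by $b$ runs through one block of $b$, flips an even number of times, retraces the permutations, and starts the next block.

**Proposition 2 (Path Values).** Let $X$ be the number of cells with $x_v=+1$. Let $O_b$ be the number of blocks of $b$ that contain an odd number of such cells. Then

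$$
\ln\frac{W_b}{R}=\theta\left[\Bigl(X-\frac{q\ell}2\Bigr)-\Bigl(O_b-\frac{3\ell}4\Bigr)\right]. \tag{2}
$$

We draw the signs so that all blocks of one word $b^*$ are odd. The other words then have about $\ell/2$ odd blocks, so $b^*$ is weak and they are strong. Learning one sign costs about $m/(p\theta^2)$ samples, and Lemma 1 forces the learner to learn a constant fraction of the $q\ell$ signs. This gives Theorem 1.

**Remark 1 (One Candidate versus All).** On these instances, a *given* selector can be tested with constant confidence by learning the signs in a few of its blocks, chosen at random. This takes $\tilde O(n^2m/(p\Delta^2))$ samples. Up to logarithmic factors, Theorem 1 therefore says that testing the $\Theta(n/\ln n)$ selectors separately is optimal, although they all depend on the same transitions.

## 4 Examples

### 4.1 Confidence and Markov Chains

A simpler race gives the dependence on $\delta$ and the rate without nondeterminism.

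The state $s_I$ moves to $c$ or $z$ with equal probability, and $c$ has only the action $\mathsf{Stop}(\frac12)$. From $z$, the process enters one of two lines of $k=\lfloor(n-5)/2\rfloor$ states with equal probability. The first line leads to $g$ and the second to $\bot$.

Let $\theta=5\Delta/k$. Each state of the first line has $m$ actions that advance with probability $p$. Each state of the second has one action that advances with probability $pe^\theta$. An action that does not advance returns to $z$.

A race finishes with probability at most $2^{-k}$, so this example mixes exponentially slowly. Theorem 2 nevertheless applies to it.

**Proposition 3.** For all $m\ge1$ and $n\ge7$, we have $N^*=\Omega\bigl(n^2m\ln(1/\delta)/(p\Delta^2)\bigr)$. For Markov chains, that is $m=1$, we also have $N^*=O\bigl(n^2\ln(n/\delta)/(p\Delta^2)\bigr)$.

### 4.2 Running Time for Known MDPs

The algorithm of Oura et al. solves one modified MDP per candidate. Proposition 1 also limits how far this loop can be accelerated.

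**Proposition 4.** Assume SETH. For no $\epsilon>0$ can $\frac1{100}$-classification be solved in time $O(n^{2-\epsilon})$ on known MDPs with $n$ states, two actions, and at most two successors per action.

## 5 Related Works

### 5.1 PR Causes and Conditional Reachability

Baier et al. (2022) introduced PR causes for known MDPs. Restarts for conditional probabilities go back to Baier et al. (2014), and Češka et al. (2026) give a faster alternative in practice. The modification $\mathcal M^{[c]}$, the gap $\Delta_c$ and the learning problem come from Oura et al. (2026), the closest work to ours. We know of no earlier sample lower bound for this problem.

### 5.2 Learning-based Verification and Lower Bounds

Ashok et al. (2019) and Meggendorfer et al. (2024) develop confidence bounds for unbounded reachability.

The perturbation bound behind Theorem 2 follows from the forest formula of Freidlin and Wentzell (2012); see also Solan (2003) and Chatterjee (2012). Daca et al. (2016) use such bounds to learn Markov chains. Theorem 2 is a routine consequence, included to show that Theorem 1 is nearly tight.

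Azar et al. (2013) and Chen et al. (2023) prove minimax bounds for discounted and stochastic shortest path problems in terms of horizons and costs. The latter also show that a fast optimal policy does not make policy learning easy when arbitrarily rare transitions are allowed. These lower bounds perturb single state–action pairs. By Lemma 2 below, this cannot give our rate at fixed $p$.

### 5.3 Tools from Complexity Theory

Hiding one better action is the bandit construction of Mannor and Tsitsiklis (2004). Parity constraints are a standard source of query lower bounds (Ben-Sasson et al., 2005). The use of many partitions of one set of bits recalls locally decodable codes (Katz and Trevisan, 2000). The matrix estimate in Lemma 1 is the usual expander-walk argument (Hoory et al., 2006; Rozenman and Vadhan, 2005). Chatterjee et al. (2016) reduce Orthogonal Vectors to other MDP queries.

The new ingredient is Proposition 1. It lets the candidate's identity choose the partition, without a separate copy of the MDP for each choice.

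## 6 Conclusion

With known supports and at least two actions, learning PR causes takes $\tilde\Theta(n^3m/(p\Delta^2))$ samples in the worst case. Adaptive sampling may help on particular instances, but it improves this rate by at most logarithmic factors. A short mixing time at the cause does not lower it either.

Our hard MDPs have cycles and use many candidates. The adaptive complexity of acyclic MDPs remains open. So does that of a single given candidate, for which our bounds place the exponent of $n$ between two and three.

# Supplementary Material

## A Proofs of Theorems and Propositions

We first analyze the construction, then prove the lower bound, and finally turn to the upper bounds and examples.

### Proof of Proposition 1

A policy that enters a machine and walks to an edge forbidden by $b$ visits $b$ with probability in $(0,2/3]$. So every selector is a candidate.

*Minimal values.* Call a state *inner* if it is not $s_I$, $g$, $\bot$ or an entry. Every edge action fails with probability at least $1/2$, and a failure leads to a hub within a bounded number of steps. Every $\mathsf{Try}$ runs through the reference path to $t_0$ with probability

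$$
y_0=R\,2^{-\lambda-1}>0.
$$

Hence, from an inner state, every policy almost surely executes a $\mathsf{Stop}$ action with parameter $\frac12$, $\frac12+\Delta$ or $1$. The last can always be avoided. Thus $\frac12\le L\le\frac12+\Delta$ on inner states, with $L=\frac12$ at hubs and selectors. At the entries, $L\le\frac12$.

After $\mathsf{Try}$, the goal is reached with probability at least $\frac12+y_0\Delta$. So every policy attaining $L(b)$ almost surely stops in its second step.

*Part 1.* Let $b$ be strong. For each machine $k\in\{1,2\}$, define a policy $\pi_{b,k}$ as follows. It enters machine $k$, always plays $\mathsf{Try}$, follows a path attaining $W_b$, and plays $\mathsf{Stop}(1)$ at $t_1$. From every selector it returns to the hub of machine $k$. It never visits $b$ or the other machine.

Each race ends in $t_1$ with probability $W_b2^{-\lambda-1}$, ends in $t_0$ with probability $y_0$, and otherwise is repeated. With $\alpha=W_b/(W_b+R)$, the policy therefore reaches $E$ with probability

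$$
\psi(\alpha)=\frac23\Bigl(\alpha+(1-\alpha)\bigl(\tfrac12+\Delta\bigr)\Bigr)
=\frac{1+\alpha}3+\frac23\Delta(1-\alpha).
$$

Since $\alpha\ge\frac12+\frac12\tanh(20\Delta)\ge\frac12+9\Delta$, we get

$$
\Pr\nolimits^{\pi_{b,k}}(\Diamond E)\ge\tfrac12+3\Delta. \tag{3}
$$

A restart at a state that the policy avoids does not affect it. So $U(c)\ge\frac12+3\Delta$, and hence $\Delta_c\le-\Delta$, for $c=b$ and for every state $c$ of the other machine.

*Part 2.* Let $b$ be weak, and consider maximal reachability values in $\mathcal M^{[b]}$. By symmetry, both hubs have the same value $\nu$. Every selector other than $b$ also has value $\nu$. The states $b$ and $s_I$ have value

$$
U(b)=\max\bigl\{\tfrac12-\Delta,\ \tfrac23\nu\bigr\}.
$$

Suppose for contradiction that $\frac23\nu\ge\frac12-\Delta$. Then $\nu>0.7$, and $b$ has value $\frac23\nu$. An optimal memoryless deterministic policy must play $\mathsf{Try}$ at the hubs. Follow it from a hub until it next reaches a hub, a selector, $t_0$ or $t_1$. Let $y_1$ and $y_b$ be the probabilities that this state is $t_1$ and $b$, respectively. Then

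$$
\nu=y_1+y_0\bigl(\tfrac12+\Delta\bigr)+\tfrac23y_b\nu+(1-y_1-y_0-y_b)\nu,
$$

which rearranges to

$$
y_1(1-\nu)=y_0\bigl(\nu-\tfrac12-\Delta\bigr)+\tfrac13y_b\nu. \tag{4}
$$

The right side is positive, so $y_1>0$. Hence the edges chosen by the policy form a path from the source to $t_1$. There are two cases.

- The path contains an edge forbidden by $b$. Let $\rho>0$ be the probability that this edge is attempted in the race. Then $y_b\ge\rho/(4|B|)$, while $y_1\le\rho\,2^{-\lambda-1}\le y_b/2$. So $y_1(1-\nu)\le0.15\,y_b<y_b\nu/3$, contradicting (4).
- The path contains no such edge. Then $y_1\le W_b2^{-\lambda-1}$, so $\alpha=y_1/(y_1+y_0)\le\frac12-9\Delta$. Dropping the last term of (4) gives $\frac23\nu\le\psi(\alpha)\le\frac12-2\Delta$, again a contradiction.

Thus $\mathsf{Enter}$ is strictly suboptimal, $U(b)=\frac12-\Delta$, and $\Delta_b=\Delta$. Every policy attaining $U(b)$ almost surely stops in its second step. Together with the statement on $L(b)$, this gives $T_b\le2$.

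*Part 3.* By part 2, $\{b^*\}$ is an SPR cause. Every machine state and every selector other than $b^*$ is avoided by some policy satisfying (3), so it has gap at most $-\Delta$. The sink has $L=0$ and $U\ge\frac12-\Delta$. The state $s_I$ is not a candidate.

Now let $C$ be any SPR cause and $c\in C$. Condition (C2) excludes $c=s_I$, and (C1) then excludes $c=\bot$. Suppose $c\ne b^*$.

By (C2), some policy $\pi$ has $\Pr^\pi(\neg C\,\mathrm U\,c)>0$. We may assume that $\pi$ minimizes the probability of $\Diamond E$ from its first visit to $c$ onwards. Mix $\pi$, with weight $\Delta$, and a policy that avoids $c$ and satisfies (3), with weight $1-\Delta$. Under the mixture, $\neg C\,\mathrm U\,c$ has probability in $(0,1)$, and

$$
\Pr(\Diamond E\mid\neg C\,\mathrm U\,c)=L(c)\le\tfrac12+\Delta<(1-\Delta)\bigl(\tfrac12+3\Delta\bigr)\le\Pr(\Diamond E).
$$

This contradicts (C1). Hence $C=\{b^*\}$. ∎

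### Proof of Lemma 1

Fix $H$ with $|H|\le q\ell/4$. Let $D_j$ be the diagonal matrix whose $i$th entry is $1$ if $(j,i)\in H$ and $1/2$ otherwise. Let $\mu_j$ be its average diagonal entry. For a uniformly random word $b$,

$$
\mathbb E\,Z_b(H)=\mathbf 1^\top D_1GD_2\cdots GD_q\mathbf 1
\le\ell\prod_{j<q}\bigl\|D_j^{1/2}GD_{j+1}^{1/2}\bigr\|.
$$

The spectral bound lets us write $G=0.1J+0.9G'$ with $\|G'\|\le1$. Also,

$$
\bigl\|D_j^{1/2}JD_{j+1}^{1/2}\bigr\|=\sqrt{\mu_j\mu_{j+1}}\le1-\frac{1-\mu_j}2 .
$$

So the $j$th factor of the product is at most $1-(1-\mu_j)/20$. Moreover,

$$
\sum_{j<q}(1-\mu_j)\ge\frac{|V\setminus H|}{2\ell}-\frac12\ge\frac q4 .
$$

Thus $\mathbb E\,Z_b(H)\le\ell e^{-q/80}$. By Markov's inequality and the choice of $q$,

$$
\Pr\bigl(Z_b(H)>1/10\bigr)\le e^{-q/160}.
$$

Draw $M=3200\ell$ independent words. By a union bound over $H$ and over subsets of the words, property 2 fails with probability at most

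$$
2^{q\ell}\,2^M e^{-qM/1600}=\bigl(2^{q+3200}e^{-2q}\bigr)^\ell\longrightarrow0 .
$$

For property 1, every entry of $G$ is at most $0.9+1/\ell\le0.91$. A given set $\{(j,i_j):j\in[q]\}$ is therefore a block of a random word with probability $\prod_{j<q}G(i_j,i_{j+1})\le0.91^{q-1}$. So property 1 fails with probability at most $M^2\ell\cdot0.91^{q-1}\to0$. Property 1 also makes the words distinct. ∎

### Proof of Proposition 2

At each $j$-switch, a path allowed by $b$ must take edge $b_j$. From $(0,i,0)$ it therefore passes one gate of each cell in $\beta(b,i)$. It can continue only if it has flipped an even number of times. The backward switches then lead it to $\langle0,i\rangle$.

The path thus handles each block of $b$ once. Its only freedom is to choose an even set of flips in each block and an edge for each flip.

The path without flips has weight $W_0=(2^{-7}pe^\theta)^{q\ell}$. Flipping at $v$ with the best edge multiplies the weight by $e^{\theta x_v}$. In a block with $k$ positive cells, the largest sum of signs over an even subset is $k$ if $k$ is even and $k-1$ otherwise. Hence

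$$
W_b=W_0\,e^{\theta(X-O_b)},\qquad R=W_0\,e^{\theta(q\ell/2-3\ell/4)},
$$

which gives (2). ∎

### Proof of Theorem 1

*Step 1: the family.* Let $\mathcal M_\xi$ be the MDP of the parity network with hidden data $\xi$. Its supports do not depend on $\xi$. Each state has at most $m$ actions, each action has at most two successors, and all nonzero probabilities are at least $p$.

The network and the reference path have $O(q\ell)$ vertices. There are at most $8q$ distinct nonempty sets $B_f$, each with a tree of $O(\ell)$ states. So $\mathcal M_\xi$ has $O(q\ell)$ states, and we can choose a square $\ell=\Theta(n/\ln n)$ for which it has at most $n$.

Call $\xi$ *$b$-typical* if

$$
|X-q\ell/2|\le\ell/16,\qquad O_b=\ell,\qquad O_{b'}\le9\ell/16\quad\text{for all }b'\in B\setminus\{b\}.
$$

By (2) and $\theta\ell/8=40\Delta$, the selector $b$ is then weak and all others are strong. Our family consists of all $\mathcal M_\xi$ such that $\xi$ is $b$-typical for some $b$. Parts 1 and 2 follow from Proposition 1.

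*Step 2: the priors.* Let $\mathbb P_0$ choose $\xi$ uniformly, and let $\mathbb P_b$ be $\mathbb P_0$ conditioned on $O_b=\ell$. Under $\mathbb P_b$, the $\ell$ blocks of $b$ are independent, and the signs in any proper subset of a block are uniform.

By Lemma 1, a block of $b'\ne b$ meets every block of $b$ in a proper subset. So $X$ has mean $q\ell/2$ and $O_{b'}$ has mean $\ell/2$. Resampling one block of $b$ changes each of them by at most $q$. By McDiarmid's inequality,

$$
\mathbb P_b(\xi\text{ is not }b\text{-typical})\le2|B|\exp\Bigl(-\frac{\ell}{128q^2}\Bigr)\le0.01 \tag{5}
$$

for large $\ell$.

*Step 3: few signs are learned.* Consider a deterministic learner that takes at most

$$
N_0=\frac{mq\ell}{5120\,p\theta^2}
$$

samples on every $\mathcal M_\xi$. Let $Y$ be its transcript of queries and answers.

The law of each sample depends on at most one pair $(x_v,a_v)$. Hence the likelihood of a transcript factorizes over the cells, even though the queries are adaptive. Under $\mathbb P_0$, the signs are therefore conditionally independent given $Y$. Put $\hat x_v=\mathbb E_0[x_v\mid Y]$.

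Fix $v$, and let $Q_\pm$ be the law of $Y$ under $\mathbb P_0$ given $x_v=\pm1$. Then

$$
\mathbb E_0\,\hat x_v^2=\sum_Y\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}
\le\sum_Y\bigl(\sqrt{Q_+}-\sqrt{Q_-}\bigr)^2\le\mathrm{KL}(Q_-\|Q_+).
$$

The Bernoulli divergence satisfies $\mathrm{kl}(s,t)\le(s-t)^2/(t(1-t))$. Since $pe^{2\theta}\le2p\le1/2$, this gives

$$
\mathrm{kl}(p,pe^{2\theta})\le16p\theta^2. \tag{6}
$$

Let $N_{v,a}$ count the samples of action $a$ at the flip vertices of $v$, in both machines, and let $N_v=\sum_aN_{v,a}$. Given $a_v=a$ and the data of all other cells, the sign $x_v$ affects only the samples counted by $N_{v,a}$. When $x_v=-1$, the MDP does not depend on $a_v$. Joint convexity and the chain rule for KL divergence now give

$$
\mathrm{KL}(Q_-\|Q_+)\le\frac{16p\theta^2}m\sum_{a\in[m]}\mathbb E_0[N_{v,a}\mid x_v=-1]
\le\frac{32p\theta^2}m\,\mathbb E_0N_v .
$$

Let $H=\{v:|\hat x_v|>1/2\}$. Summing over $v$ yields

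$$
\mathbb E_0|H|\le\frac{128p\theta^2N_0}m=\frac{q\ell}{40}.
$$

By Markov's inequality,

$$
\mathbb P_0\bigl(|H|\le q\ell/4\bigr)\ge0.9. \tag{7}
$$

*Step 4: the cause stays hidden.* A block $\beta$ is odd exactly when $\prod_{v\in\beta}(-x_v)=-1$. The blocks of $b$ are disjoint, so Bayes' rule and conditional independence give

$$
\frac{\mathbb P_b(Y)}{\mathbb P_0(Y)}
=2^\ell\,\mathbb P_0(O_b=\ell\mid Y)
=\prod_{i\in[\ell]}\Bigl(1-\prod_{v\in\beta(b,i)}(-\hat x_v)\Bigr)
\ge1-Z_b(H).
$$

The last step uses that the inner product has absolute value at most $2^{-|\beta(b,i)\setminus H|}$.

On the event in (7), Lemma 1 shows that this ratio is at least $0.9$ for at least nine tenths of the words. At most one of them is the learner's output. Therefore

$$
\frac1{|B|}\sum_{b\in B}\mathbb P_b(\text{output}\ne b)\ge0.9\cdot0.9\cdot\Bigl(0.9-\frac1{|B|}\Bigr)>0.72 .
$$

Averaging over random bits extends this inequality to randomized learners. By (5), every learner limited to $N_0$ samples thus succeeds with probability at most $0.3$ on some member of the family.

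Finally, suppose a learner succeeds with probability at least $1/2$ and uses at most $N_0/10$ samples in expectation on every member. Halt it before it exceeds $N_0$ samples. By Markov's inequality it still succeeds with probability at least $0.4$ on every member, a contradiction. Part 3 follows, because

$$
N_0=\frac{mq\ell^3}{5120\cdot320^2\,p\Delta^2}=\Theta\Bigl(\frac{n^3m}{p\Delta^2\ln^2n}\Bigr).\qquad∎
$$

### Proof of Theorem 2

We use the forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3). In a finite Markov chain, let $S_0$ be the set of states that cannot reach $E$, and let $S_?=S\setminus(E\cup S_0)$. A *forest* is a map $\varphi:S_?\to S$ without cycles, and its weight is $\prod_{s\in S_?}P(s,\varphi(s))$. For $s\in S_?$,

$$
\Pr\nolimits_s(\Diamond E)=\frac{\Phi_1}{\Phi_0+\Phi_1}, \tag{8}
$$

where $\Phi_1$ and $\Phi_0$ are the total weights of the forests that lead from $s$ to $E$ and to $S_0$, respectively.

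**Lemma 2.** Let $P$ and $P'$ have the same supports. Let $\gamma_s$ be the largest value of $|\ln(P'(s,a,s')/P(s,a,s'))|$ over the transitions leaving $s$. Then corresponding minimal or maximal reachability probabilities differ by at most $\frac12\sum_s\gamma_s$.

*Proof.* It suffices to treat a fixed memoryless deterministic policy. The values $0$ and $1$ are determined by the supports. In all other cases, each $\ln\Phi_i$ changes by at most $\sum_s\gamma_s$. The right side of (8) is a $\frac14$-Lipschitz function of $\ln\Phi_1-\ln\Phi_0$. ∎

Now let $\varepsilon_s$ be the largest relative error $|\hat P/P-1|$ of a transition leaving $s$, truncated at $1$. Put $\zeta_s=Np\varepsilon_s^2/3$. The multiplicative Chernoff bound gives $\Pr(\zeta_s\ge t)\le2md\,e^{-t}$ for all $t\ge0$. Hence $\mathbb E\,e^{\zeta_s/2}\le2\sqrt{2md}$.

The variables $\zeta_s$ are independent. So, with probability at least $1-\delta$,

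$$
\sum_s\zeta_s\le n\ln(8md)+2\ln(1/\delta).
$$

On this event, Cauchy–Schwarz and the choice of $N$ give $\sum_s\varepsilon_s\le\Delta/3$. The empirical supports are then correct, and $\gamma_s\le\frac32\varepsilon_s$ for every $s$. Apply Lemma 2 to $\mathcal M$ and to every $\mathcal M^{[c]}$. Both $L(c)$ and $U(c)$ are estimated within $\Delta/4$. ∎

### Proof of Proposition 3

*Lower bound.* In the example of Section 4.1, $L(c)=1/2$ and $U(c)=1/(1+e^{5\Delta})$. So $\Delta_c=\frac12\tanh(5\Delta/2)\ge\Delta$.

For $a\in[m]^k$, define an alternative MDP in which action $a_j$ at the $j$th state of the first line advances with probability $pe^{2\theta}$, for every $j$. This negates $\Delta_c$.

Let $N_{j,a_j}$ count the samples of that action. A correct learner distinguishes the example from the alternative with error at most $\delta$ on each. The change-of-measure inequality for adaptive sampling (Kaufmann et al., 2016, Lemma 1) and (6) give

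$$
16p\theta^2\sum_{j\in[k]}\mathbb E\,N_{j,a_j}\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}\ge\frac13\ln\frac1\delta ,
$$

with expectations taken in the original example. Averaging over $a$ shows that the expected number of samples is at least $m\ln(1/\delta)/(48p\theta^2)$. Substituting $\theta=5\Delta/k$ proves the claim.

*Upper bound for $m=1$.* Take $N=\lceil300n/(p\Delta^2)\rceil$ samples per state. The rows of $\hat P$ are independent and unbiased, and

$$
\mathbb E\bigl[\hat P(s,t)\hat P(s,t')\bigr]\le\Bigl(1+\frac1{Np}\Bigr)P(s,t)P(s,t').
$$

Each polynomial $\Phi$ in (8) has nonnegative coefficients, and each of its monomials uses at most one entry per row. So $\Phi(\hat P)$ is unbiased, and its variance is at most

$$
\Bigl(\bigl(1+\tfrac1{Np}\bigr)^n-1\Bigr)\Phi(P)^2\le\frac{\Delta^2}{150}\,\Phi(P)^2 .
$$

For a fixed candidate, $L(c)$ and $U(c)$ involve at most four nonzero polynomials. By Chebyshev's inequality, all of them have relative error at most $\Delta/3$ with probability at least $0.76$. As in Lemma 2, substituting them into (8) then estimates $\Delta_c$ within $\Delta/2$. A majority vote over $O(\ln(n/\delta))$ independent batches classifies all candidates with probability at least $1-\delta$. ∎

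### Proof of Proposition 4

An Orthogonal Vectors instance consists of two sets $\mathcal A,B\subseteq\{0,1\}^D$ of $M$ nonzero vectors, and asks whether some $a\in\mathcal A$ is orthogonal to some $b\in B$. Under SETH, for $D=\lceil\ln^2M\rceil$, it has no $O(M^{2-\epsilon})$-time algorithm for any $\epsilon>0$ (Williams, 2005).

Add the all-ones vector to $\mathcal A$, which does not change the answer. Build a network with selector set $B$ and all weights $1/2$. A binary tree leads from the source to one leaf for each $a\in\mathcal A$. From that leaf, a path of $D$ edges leads to the target. Its $j$th edge is forbidden by $\{b:b_j=1\}$ if $a_j=1$, and by no selector otherwise. The all-ones vector ensures that every selector forbids a reachable edge.

Let the reference list consist of weights $1/2$ and be one longer than the longest source–target path. If $b$ is orthogonal to some $a\in\mathcal A$, then $W_b\ge2R>e^{0.4}R$. Otherwise $W_b=0$.

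By Proposition 1 with $\Delta=1/100$, we have $\Delta_b\le-\Delta$ in the first case and $\Delta_b=\Delta$ in the second. So a $\frac1{100}$-classification decides the instance. There are at most $D$ distinct nonempty forbidding sets. Hence the MDP has $O(MD)$ states and can be built in time $\tilde O(MD)$, which proves the claim. ∎
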